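# How Far Auxiliary Tasks Protect JEPA Representations: A Log-Log Law

Claude

*Autonomous unpublished manuscript*

## Abstract

An auxiliary regression head can protect a Joint-Embedding Predictive Architecture (JEPA) from collapse without any stop-gradient. In deterministic MDPs, zero loss separates all observations whose auxiliary values differ after some sequence of actions, however long. We prove that transition noise reduces this unlimited range to a doubly logarithmic one. Take any MDP in which no nonconstant feature is perfectly predictable, a tabular encoder, and a linear predictor and head. After gradient flow for time $t$, from any initialization, a probe trained alongside the model cannot read features more than $\log_2\log t+O(1)$ steps from the auxiliary signal. With weight decay $\lambda$, the same law holds with $1/\lambda$ in place of $t$, and global minimizers attain it. The loss of information can be exact, and a similar hierarchy of scales occurs with deep ReLU predictors. In one environment, protecting $k$ steps requires $\lambda\le 2^{-2^{k-O(1)}}$, whereas $\lambda$ of order $1/k$ suffices with a frozen target network.

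## 1 Introduction

A JEPA predicts its own representations, so something must stop it from making them constant. Yu et al. [1] study P-JEPA, in which an auxiliary head is the only safeguard. Their No Unhealthy Representation Collapse theorem concerns deterministic MDPs at zero loss. The head separates observations with different auxiliary values, and the dynamics loss passes each separation back to the preceding observations. This suggests that one well-chosen auxiliary task can secure everything a planner needs. Whether it does depends on how many steps the separation travels during training, in an environment where zero loss is unattainable.

It is known that the dynamics loss without stop-gradient penalizes unpredictable features [2, 3]. We determine how this penalty compounds over steps. Measured in units of the smallest variance that training can resolve, each step keeps only about the *square root* of the previous step's variance. Our main result (Thm. 1) turns this into a bound on the whole gradient-flow trajectory: the training time needed to reach $k$ steps is doubly exponential in $k$. It requires no regularizer, symmetry of the dynamics, special initialization, or separation of time scales.

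With weight decay, we show that every stationary point has low rank, for any deep encoder ending in a linear layer (Thm. 2). We prove that global minimizers attain the law and that a frozen target escapes it (Thm. 3). We then examine two environments. On a conveyor belt, every global minimizer merges non-bisimilar observations exactly (Thm. 4). In a counting environment whose actions sometimes fail, the representation shrinks to two clusters even with deep ReLU predictors (Thm. 5).

## 2 Theoretical Characterization of Auxiliary Tasks under Noise

Sec. 2.1 fixes the model, Sec. 2.2 states the general results, and Sec. 2.3 treats the two environments.

### 2.1 Setup

Consider an MDP with a finite observation space $\mathcal O$ and $J$ actions. In a training transition $(o,a,o')$, the action is uniform and independent of $o$. Both $o$ and $o'$ have the same full-support law $\mu$. We write $\mathbb E_a$ for the average over actions.

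We identify centered functions on $\mathcal O$ with row vectors, using an orthonormal basis for $L^2(\mu)$. Unmarked norms and inner products are Frobenius. After centering, any encoder $\mathcal O\to\mathbb R^d$ is a matrix $E$ with $d$ rows. The auxiliary function is a matrix $p$ with $m$ rows, normalized so that $\|p\|=1$.

Let $gA_a$ be the centered version of $o\mapsto\mathbb E[g(o')\mid o,a]$. Define a symmetric matrix $N$ and centered functions $h_a$ by
$$gNg^\top=\mathbb E\operatorname{Var}(g(o')\mid o,a),\qquad \langle g,h_a\rangle=\mathbb E[g(o')\mid a].$$
If action $a$ preserves $\mu$, then $h_a=0$.

The latent transition model and the head are affine, with linear parts $T_a$ and $P$. Their offsets are kept at the optimal values. The P-JEPA loss, with unit weight on the auxiliary squared error, is then
$$\mathcal L=\mathbb E_a\|T_aE-EA_a\|^2+\operatorname{tr}(ENE^\top)+\|PE-p\|^2. \tag{1}$$

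Write $\theta=(E,(T_a)_a,P)$ and $\|\theta\|^2=\|E\|^2+\mathbb E_a\|T_a\|^2+\|P\|^2$. For $\lambda\ge0$, put $\mathcal L_\lambda=\mathcal L+\lambda\|\theta\|^2$. Training is the gradient flow $\dot\theta=-\frac12\nabla\mathcal L_\lambda$ in this norm. It exists for all time because the loss is smooth and nonnegative. We use the notation
$$[f]_t=\int_0^te^{-2\lambda(t-t')}f(t')\,dt',\qquad \tau=[1]_t\le\min\{t,\ 1/(2\lambda)\}.$$
Without weight decay, $\tau=t$ and $[f]_t/\tau$ is the ordinary time average.

### 2.2 Theory

**Definition 1 (Noisy MDP).** For $0<\sigma\le1$, the MDP is *$\sigma$-noisy* if $N\succeq\sigma I$. That is, at least a fraction $\sigma$ of each feature's variance is unpredictable.

This holds for some $\sigma>0$ exactly when no nonconstant function of $o'$ is determined by $(o,a)$. Any MDP as above becomes $s$-noisy if the next observation is redrawn from $\mu$ with probability $s$.

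**Definition 2 (Depth).** Let $V_{-1}=\{0\}$, and let $V_0$ be spanned by the rows of $p$ and the functions $h_a$. For $k\ge0$, put
$$V_{k+1}=V_k+\sum_a\big(V_kA_a+V_kA_a^\top\big).$$
Let $\Pi_k$ be the orthogonal projector onto $V_{k-1}^\perp$. A feature $g$ has *depth at least $k$* if $g=g\Pi_k$.

For example, consider counting up and down on a cycle with random resets, where $p$ indicates a target count. The contrast between two counts at distance at least $k$ from the target has depth at least $k$.

As in [1], we inspect the representation with a decoder that is trained in parallel and sends no gradient to the encoder.

**Definition 3 (Parallel probe).** For a unit feature $g$, the probe follows
$$\dot v=-(vE-g)E^\top-\lambda v,\qquad v(0)=0.$$
Its *score* is the explained variance $1-\|vE-g\|^2$. Its *mean score* at time $t$ is $[\text{score}]_t/\tau$.

**Theorem 1 (Log-Log Horizon).** *Let the MDP be $\sigma$-noisy. Take any $\lambda\ge0$ and any initialization, and put $r=1+\|\theta(0)\|^2$. Let $t>0$, $0<\varepsilon<1$, and*
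$$k\ \ge\ \big\lceil\log_2\log_2(2+\tau)\big\rceil+\frac5{\sqrt\sigma}\ln\frac{80Jrd}{\sigma\varepsilon}.$$
*Then every unit feature of depth at least $k$ has mean score at most $\varepsilon+8r/(\sigma^2\tau)$.*

The proof is in Appx. B.1. The bound does not depend on $|\mathcal O|$. For $\lambda=0$ and $t\ge32r/\sigma^2$, a mean score above $1/2$ at depth $k$ requires
$$t\ge2^{2^{k-O(1)}}.$$

The missing features can be highly informative. With the other parameters fixed, the additive term in Thm. 1 is $o(1/\sigma)$ as $\sigma\to0$. Under reset noise, the horizon therefore ends long before a reset is likely to occur.

A heuristic explains the law. Suppose depth $k$ is stored with variance $x_k$. Predicting depth $k-1$ from it needs a squared gain of about $x_{k-1}/x_k$, which costs $\lambda x_{k-1}/x_k$. Its own noise costs $\sigma x_k$. Balancing the two gives $x_k/\lambda\approx\sqrt{x_{k-1}/(\sigma\lambda)}$. So the variance reaches order $\lambda$ after about $\log_2\log(1/\lambda)$ steps.

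Thm. 1 leaves open whether a more sensitive linear probe could recover everything. The next result limits all linear probes, whatever their gain.

**Theorem 2 (Rank Collapse).** *Let the MDP be $\sigma$-noisy, and let the encoder be any network ending in a linear layer. Add to (1) weight decay $\lambda\in(0,1/4]$ on $(T_a)_a$ and $P$, and any nonnegative weight decay on the encoder's parameters. With $K=\lceil\log_2\log_2(1/\lambda)\rceil$, every stationary point satisfies*
$$\operatorname{rank}E\le 5mJ^4\sigma^{-3}\,(1+J+\dots+J^{K-1}).$$
*If instead $\lambda=0$, every stationary encoder is constant.*

The proof is in Appx. B.2. The rank per auxiliary output is $O(\log\log(1/\lambda))$ for one action and polylogarithmic in $1/\lambda$ for several, however large $d$ and $|\mathcal O|$ are.

We next bound the horizon from below and compare with stop-gradient training. A *frozen-target stage* starts from an encoder $\bar E$, globally minimizes
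$$\mathbb E_a\|T_aE-\bar EA_a\|^2+\|PE-p\|^2+\lambda\|\theta\|^2,$$
and passes $E$ to the next stage. The noise term is omitted because it is constant during a stage. We measure decodability by the ridge risk
$$\mathcal R(g)=\min_v\ \|vE-g\|^2+\lambda\|v\|^2.$$

**Theorem 3 (Sharpness, and the Effect of a Frozen Target).** *Let $m=1$, $d\ge|\mathcal O|$ and $0<\lambda\le1$. Fix actions $a_1,\dots,a_k$, and define the predictions $f_0=p$ and $f_j=f_{j-1}A_{a_j}$. Suppose $\|f_j\|\ge\alpha\|f_{j-1}\|$ for all $j$, where $0<\alpha\le1$. Put*
$$g=f_k/\|f_k\|,\qquad b=2\sqrt J/\alpha,\qquad \nu=\max\{1,\ \max_a\|A_a\|_{\rm op}/\alpha\}.$$

1. *Every global minimizer of $\mathcal L_\lambda$ has $\mathcal R(g)\le4b^2\lambda^{2^{-k-1}}$.*
2. *After at least $k+1$ frozen-target stages from any encoder, $\mathcal R(g)\le b^2(k+2)\nu^k\lambda$.*

**Corollary 1 (Exact exponents).** *Fix a $\sigma$-noisy MDP, $m=1$ and $d\ge|\mathcal O|$. If some $k$-step prediction $f_k$ lies outside $V_{k-1}$, then global minimizers satisfy*
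$$\|E\Pi_k\|^2=\Theta\big(\lambda^{1-2^{-k-1}}\big)\qquad(\lambda\to0).$$

Both proofs are in Appx. B.3.

### 2.3 How Noise Affects the Learned Representation

**A conveyor belt.** An observation is a uniformly distributed string $(x_0,\dots,x_{n-1})\in\{\pm1\}^n$, and there is one action. With probability $1-s$, the string shifts left and a fresh random sign enters. With probability $s\in(0,1)$, the whole string is redrawn. The auxiliary value is $x_0$.

The expected auxiliary value after $k<n$ steps is $(1-s)^kx_k$. Hence no two distinct observations are bisimilar. The MDP is $\sigma$-noisy with $\sigma=1-(1-s)^2$.

**Theorem 4 (Exact Unhealthy Collapse).** *Let $0<\lambda\le\sigma^2/16$ and*
$$n\ge K^\star:=\log_2\log_2(1/\lambda)+\lceil\log_2(2/\sigma)\rceil.$$
*For every latent dimension, every global minimizer of $\mathcal L_\lambda$ has an encoder of the form*
$$E(o)=\sum_{i<K}x_ie_i,\qquad K\le K^\star,$$
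*where the vectors $e_i$ are nonzero and orthogonal.*

The proof is in Appx. C.1. With $s=0.01$ and $\lambda=10^{-9}$, at most 11 signs are encoded. The representation is independent of $x_{11}$, although that sign predicts the auxiliary value eleven steps later with accuracy above 94%. With $\lambda=10^{-300}$, at most 16 signs are encoded.

Here Thm. 3 applies with $\alpha=1-s$ and $\nu=1$. For large $d$ and fixed $s$, its first part gives $K=\log_2\log_2(1/\lambda)+O(1)$. Its second part shows that a frozen target encodes $x_k$ accurately once $\lambda$ is a small multiple of $1/k$.

**Counting with unreliable actions.** In the counting environment of [1], the count evolves deterministically, so our results do not conflict with those experiments. Now let each increment or decrement fail with probability $s\in(0,1)$, leaving the count unchanged. Observations are the counts $0,\dots,n$, sampled uniformly. Moves are clipped at the ends, and the auxiliary value is $\mathbf 1\{\text{count}=0\}$.

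The encoder is an unpenalized table $z_0,\dots,z_n$. The predictor takes $z$ and a one-hot action. The predictor and the head are ReLU networks with $q\ge2$ weight layers. The objective is the P-JEPA loss plus $\lambda$ times the sum of their squared weights.

**Theorem 5 (Deep Predictors).** *Let $\ell=(n+1)\lambda\in(0,1]$. Consider any model within $\lambda$ of the infimum of the objective over all latent dimensions, widths and parameters. There is $C=C(q,s)$ such that, for all $0\le k<n$,*
$$\sum_{i=k}^{n-1}\|z_{i+1}-z_i\|^2\le C\,\ell^{\,1-(q+1)^{-k-1}}.$$
*If $\ell\le1/C$, then also $\|z_1-z_0\|^2\ge\ell^{\,1-1/(q+1)}/C$.*

The proof is in Appx. C.2. At most $\log_{q+1}\log_2(1/\lambda)+O(1)$ consecutive gaps exceed $\sqrt\ell$. For fixed $n$, as $\lambda\to0$, the representation rescaled to unit diameter approaches two clusters, one for each auxiliary value.

## 3 Conclusion

**A knowledge discovery view.** Yu et al. interpret P-JEPA as discovering whatever is needed to explain a chosen phenomenon. Under noise, every feature added to the explanation also adds prediction error. The model responds by storing each earlier cause at a smaller scale, and this hierarchy is exhausted after doubly logarithmically many steps.

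**Improving JEPA encoders.** In our setting, squaring the training time adds only about one step to the bound. Two changes can do more. One is to choose auxiliary outputs that place the important features at small depth. The other is to freeze the target, in the spirit of the stop-gradient in TD-MPC2 [4].

**Scope.** Thm. 1 concerns gradient flow with a linear predictor and head. It does not cover adaptive optimizers or normalized representations. Our matching lower bounds concern regularized minimizers, and we do not prove that the unregularized flow attains the bound. For ReLU predictors we bound the scales in one environment, without proving exact merging.

# Appendix

## A Related Work

DeepMDP [5] bounds the error of a Lipschitz latent model by its reward and transition losses. Yu et al. [1] prove non-collapse for the objective studied here, assuming deterministic transitions and an exact fit. Neither result describes which distinctions training produces.

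Ni et al. [2] show that the squared latent loss with an online target is biased in stochastic environments, an instance of the double-sampling problem [6]. Ren et al. [3] analyze the same penalty under a variance floor, where content is lost through competition for latent dimensions. These two works are the closest to ours, and the observation that noise shrinks features belongs to this literature. Chen [7] constructs tasks that every optimal scalar code loses under whitened self-prediction and under LeJEPA. In our setting, features needed to predict the supervised signal are lost even with unlimited latent dimension. To our knowledge, the square-root recursion and the resulting horizon and rank bounds are new.

Tian et al. [8] prove collapse without stop-gradient in a linear model with no auxiliary head. Tang et al. [9] prove non-collapse with stop-gradient and an optimal predictor. Voelcker et al. [10] study stop-gradient self-prediction together with value learning.

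Lemma 1 adapts the balancing identities of [8, 11]. Its matrix $M$ also appears in the theory of norm-balanced realizations [12]. Lemma 3 uses the exponential weights of Combes and Thomas [13].

## B Proof

The law of total variance gives
$$N_0:=N+\mathbb E_aA_aA_a^\top=I-\mathbb E_ah_a^\top h_a\preceq I. \tag{2}$$
Hence $\mathbb E_a\|XA_a\|^2\le\|X\|^2$ and $\|A_a\|_{\rm op}^2\le J$. Since $h_a\in V_0$, the matrix $N_0$ commutes with every $\Pi_k$.

Put
$$R_a=T_aE-EA_a,\qquad Q=P^\top P+\mathbb E_aT_a^\top T_a,\qquad D=\mathbb E_aR_aR_a^\top+ENE^\top.$$
The components of $\frac12\nabla\mathcal L$ are
$$G_a=R_aE^\top,\qquad G_P=(PE-p)E^\top,$$
$$G_E=\mathbb E_a(T_a^\top R_a-R_aA_a^\top)+EN+P^\top(PE-p).$$
Substitution gives
$$G_EE^\top+\mathbb E_a(G_aT_a^\top-T_a^\top G_a)-P^\top G_P=D. \tag{3}$$

The encoder's equation is $\dot E=-\mathcal HE+P^\top p-\lambda E$, where
$$\mathcal HX=QX+XN_0-\mathbb E_a(T_a^\top XA_a+T_aXA_a^\top).$$
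This time-dependent operator satisfies
$$\langle X,\mathcal HX\rangle=\mathbb E_a\|T_aX-XA_a\|^2+\operatorname{tr}(XNX^\top)+\|PX\|^2. \tag{4}$$
We repeatedly use $[\dot f+2\lambda f]_t=f(t)-e^{-2\lambda t}f(0)$.

### B.1 Gradient flow

The first lemma shows that the weights reading a latent direction grow with the variance that direction has carried.

**Lemma 1.** *At every time $t$,*
$$Q+rI\succeq\mathbb E_aT_aT_a^\top+2\sigma[EE^\top]_t. \tag{5}$$

*Proof.* Let $M=Q-\mathbb E_aT_aT_a^\top-EE^\top$. Adding (3) to its transpose gives $\dot M=2D-2\lambda M$. Thus $M(t)=e^{-2\lambda t}M(0)+2[D]_t$. Now use $M(0)\succeq-rI$ and $D\succeq\sigma EE^\top$. ∎

Define
$$\Lambda=10Jrd/\sigma,\qquad F_k=E\Pi_k,\qquad \gamma_k=\big[\|F_k\|^2\big]_t,\qquad \xi_k=\operatorname{tr}\big(F_k^\top(Q+rI)F_k\big).$$
Set $F_{-1}=E$, so that $\gamma_{-1}=\gamma_0$. Let $k_0=\lceil\log_2\log_2(2+\tau)\rceil\ge1$.

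**Lemma 2 (Square-root recursion).** *For all $k\ge0$,*
$$1+\gamma_k\le4\Lambda(1+\tau)^{2^{-k-1}}.$$
*Moreover, $[\xi_{k_0}]_{t'}\le8\Lambda^2$ for all $t'\le t$.*

*Proof.* We bound $[\xi_k]_t$ from both sides.

**Lower bound.** Let $\Gamma(t)=[F_kF_k^\top]_t\preceq[EE^\top]_t$ and $f=\operatorname{tr}\Gamma^2$. By (5),
$$\xi_k\ge2\sigma\operatorname{tr}(\Gamma F_kF_k^\top)=\sigma(\dot f+4\lambda f)\ge\sigma(\dot f+2\lambda f).$$
Therefore
$$[\xi_k]_t\ge\sigma\operatorname{tr}\Gamma(t)^2\ge\sigma\gamma_k^2/d. \tag{6}$$

**Upper bound.** Pair the encoder's equation with $F_k$, and drop the nonpositive term involving $N_0$. This gives
$$\tfrac12\big(\tfrac d{dt}+2\lambda\big)\|F_k\|^2\le-\xi_k+r\|F_k\|^2+\mathbb E_a\langle EA_a,T_aF_k\rangle+\mathbb E_a\langle EA_a^\top,T_a^\top F_k\rangle+\langle p,PF_k\rangle.$$
By Def. 2, we may replace $E$ by $F_{k-1}$ in the two averages. The last term vanishes for $k\ge1$.

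Each of $\|PF_k\|^2$, $\mathbb E_a\|T_aF_k\|^2$ and $\mathbb E_a\|T_a^\top F_k\|^2$ is at most $\xi_k$. For the third, this follows from (5). So the last three terms sum to at most
$$\sqrt{\xi_k}\,\big(2\sqrt J\|F_{k-1}\|+\mathbf 1_{k=0}\big)\le\tfrac12\xi_k+4J\|F_{k-1}\|^2+\mathbf 1_{k=0}.$$
Integrate, using $\|F_k\|\le\|F_{k-1}\|$ and $e^{-2\lambda t}\|E(0)\|^2\le r$. We obtain
$$[\xi_k]_t\le10Jr(1+\gamma_{k-1})+2\tau\mathbf 1_{k=0}. \tag{7}$$

**Base.** By (6) and (7), $\gamma_0^2\le\Lambda(1+\gamma_0+\tau)$. Hence $\gamma_0\le\Lambda+\sqrt{\Lambda(1+\tau)}$, which gives the claim for $k=0$.

**Inductive step.** For $k\ge1$, we have $\gamma_k\le\sqrt{\Lambda(1+\gamma_{k-1})}\le2\Lambda(1+\tau)^{2^{-k-1}}$.

Finally, $1+\gamma_{k_0-1}\le8\Lambda$, so (7) gives $[\xi_{k_0}]_t\le8\Lambda^2$. The same $k_0$ works at earlier times because $\tau$ increases with time. ∎

Along the given trajectory, the encoder's equation is affine in $E$. Write $E=X+Z$, where $\dot Z=-\mathcal HZ-\lambda Z$ and $Z(0)=E(0)$. Then $X$ solves the encoder's equation with $X(0)=0$. By (4), $\|Z(t')\|\le\sqrt r\,e^{-\sigma t'}$.

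**Lemma 3 (Decay beyond $k_0$).** *Let $\kappa=\sqrt{\sigma/12}$ and $\omega_j=(1+\kappa)^{\max\{j-k_0,0\}}-1$. For $k>k_0$ and $t'\le t$,*
$$\big[\|X\Pi_k\|^2\big]_{t'}\le6\Lambda^2/\omega_k^2.$$

*Proof.* All brackets in this proof are taken at time $t'$. Put $\Psi(Y)=\mathbb E_a\|T_aY\|^2+\|Y\|^2$. By (2) and (4),
$$\Psi(Y)\le2\mathbb E_a\|T_aY-YA_a\|^2+3\|Y\|^2\le\tfrac3\sigma\langle Y,\mathcal HY\rangle. \tag{8}$$
The equation for $Z$ gives $[\langle Z,\mathcal HZ\rangle]\le r/2$, so $[\Psi(Z)]\le\Lambda$. Also $\Psi(F_{k_0})\le\xi_{k_0}$. Lemma 2 therefore gives
$$[\Psi(X\Pi_{k_0})]\le2[\Psi(F_{k_0})]+2[\Psi(Z)]\le18\Lambda^2. \tag{9}$$

Let $\Delta_j=\Pi_j-\Pi_{j+1}$ for $0\le j<k$, and let $\Delta_k=\Pi_k$. These orthogonal projectors sum to $I$. By Def. 2, $\Delta_jA_a\Delta_l=0$ whenever $|j-l|\ge2$.

Put $\Omega=\sum_j\omega_j\Delta_j$ and $Y=X\Omega$. Since $p\Omega=0$, expanding in blocks gives
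$$\begin{aligned}\tfrac12\big(\tfrac d{dt}+2\lambda\big)\|Y\|^2&=-\langle X\Omega^2,\mathcal HX\rangle\\&=-\langle Y,\mathcal HY\rangle+\sum_{|j-l|=1}(\omega_j-\omega_l)^2\,\mathbb E_a\langle T_aX\Delta_j,X\Delta_lA_a\rangle.\end{aligned}$$
Only terms with $j,l\ge k_0$ contribute, and they satisfy $(\omega_j-\omega_l)^2\le\kappa^2(1+\omega_j)(1+\omega_l)$. Each index has at most two neighbors. By $xy\le(x^2+y^2)/2$ and (8), the sum is at most
$$\kappa^2\Psi(Y+X\Pi_{k_0})\le\tfrac12\langle Y,\mathcal HY\rangle+\tfrac\sigma6\Psi(X\Pi_{k_0}).$$
Integrate, using $Y(0)=0$, $\langle Y,\mathcal HY\rangle\ge\sigma\|Y\|^2$ and (9). This yields $[\|Y\|^2]\le6\Lambda^2$. Finally, $\|Y\|\ge\omega_k\|X\Pi_k\|$. ∎

**Proof of Theorem 1.** Since $\ln(1+\kappa)\ge\sqrt\sigma/5$, the hypothesis gives $1+\omega_k\ge8\Lambda/\varepsilon$. Thus $\omega_k\ge7\Lambda/\varepsilon$, and the bound in Lemma 3 is at most $\varepsilon/8$. For a unit feature $g=g\Pi_k$, Cauchy–Schwarz and the decay of $Z$ give
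$$\big[\|Eg^\top\|\big]_{t'}\le\sqrt{\tau\varepsilon/8}+\sqrt r/\sigma\qquad(t'\le t).$$

Let $x^\star=\max_{t'\le t}[\langle vE,g\rangle]_{t'}$. The probe's equation implies $(\frac d{dt}+2\lambda)\|v\|^2\le2\langle vE,g\rangle$. Hence $\|v(t')\|^2\le2x^\star$ for all $t'\le t$. It follows that
$$x^\star\le\sqrt{2x^\star}\,\big(\sqrt{\tau\varepsilon/8}+\sqrt r/\sigma\big),\qquad\text{so}\qquad x^\star\le\tau\varepsilon/2+4r/\sigma^2.$$
The score is at most $2\langle vE,g\rangle$. The mean score is therefore at most $2x^\star/\tau\le\varepsilon+8r/(\sigma^2\tau)$. ∎

### B.2 Stationary points with deep encoders

**Proof of Theorem 2.** Let $W$ be the encoder's last weight matrix and $\lambda_E$ its weight decay. Stationarity in $W$ implies $G_EE^\top=-\lambda_EWW^\top$. Also $G_a=-\lambda T_a$ and $G_P=-\lambda P$. By (3),
$$\lambda(Q-\mathbb E_aT_aT_a^\top)=D+\lambda_EWW^\top\succeq\sigma EE^\top. \tag{10}$$
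For $\lambda=0$, this forces $E=0$.

Now let $\lambda>0$ and $U=EE^\top/\lambda$. Stationarity gives
$$T_a=EA_aE^\top(EE^\top+\lambda I)^{-1},\qquad P=pE^\top(EE^\top+\lambda I)^{-1}.$$
We may therefore restrict the latent space to the range of $U$ and assume $U\succ0$.

Write $E=(\lambda U)^{1/2}O$ with $OO^\top=I$. Put $B_a=OA_aO^\top$, $c=pO^\top$ and $\Xi=U^{1/2}(I+U)^{-1}$. Then $T_a=U^{1/2}B_a\Xi$ and $P=\lambda^{-1/2}c\,\Xi$. We have $\sigma U\preceq Q$ by (10), $\mathbb E_aB_aB_a^\top\preceq I$ by (2), and $\Xi^2\preceq I/4$. Hence
$$\sigma(I+U)^2\preceq c^\top c/\lambda+\mathbb E_aB_a^\top UB_a,\qquad \mathbb E_aT_aT_a^\top\preceq U/4. \tag{11}$$

**Large eigenvalues.** Let $\zeta=J/\sigma$, and let $\mathsf n(x)$ count the eigenvalues of $U$ above $x$. The right side of the first inequality in (11) is at most $JxI$ plus a positive semidefinite matrix of rank at most $m+J\mathsf n(x)$. So all but that many eigenvalues $u$ satisfy $(1+u)^2\le\zeta x$. Consequently,
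$$\mathsf n(\sqrt{\zeta x})\le m+J\mathsf n(x),\qquad \operatorname{rank}E\le m+J\mathsf n(1/\zeta). \tag{12}$$

The top eigenvalue satisfies $\sigma u^2\le1/\lambda+Ju$. Thus $u\le\zeta(1+\lambda^{-1/2})\le\zeta/\lambda$. Apply (12) along the sequence $x_i=\zeta\lambda^{-2^{-i}}$, which has $\mathsf n(x_0)=0$ and $x_K\le2\zeta$. This gives
$$\mathsf n(2\zeta)\le j_0:=m(1+J+\dots+J^{K-1}).$$

**Remaining eigenvalues.** Let $\mathcal S_0$ be spanned by the eigenvectors with eigenvalue above $2\zeta$, and put
$$\mathcal S=\mathcal S_0+\operatorname{range}P^\top+\sum_aT_a^\top\mathcal S_0.$$
Let $\Theta_0,\Theta_1,\Theta_2$ project onto $\mathcal S_0$, $\mathcal S\cap\mathcal S_0^\perp$ and $\mathcal S^\perp$. Then $P\Theta_2=0$, $\Theta_0T_a\Theta_2=0$ and $\operatorname{rank}\Theta_1\le2Jj_0$. Take the trace of (10) against $\Theta_2$ and use (11):
$$\sigma\operatorname{tr}(\Theta_2U)\le\mathbb E_a\big(\|T_a\Theta_2\|^2-\|\Theta_2T_a\|^2\big)\le\mathbb E_a\|\Theta_1T_a\|^2\le\tfrac14\operatorname{tr}(\Theta_1U)\le J\zeta j_0.$$
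By interlacing,
$$\mathsf n(1/\zeta)\le\dim\mathcal S+\zeta\operatorname{tr}(\Theta_2U)\le3Jj_0+\zeta^3j_0\le4\zeta^3j_0.$$
Now (12) gives $\operatorname{rank}E\le5J\zeta^3j_0$. ∎

### B.3 Minimizers and frozen targets

Put $G=E^\top E$ and $G_\lambda=G+\lambda I$. Ridge regression gives
$$\min_T\ \|TE-Y\|^2+\lambda\|T\|^2=\lambda\operatorname{tr}(Y^\top YG_\lambda^{-1}). \tag{13}$$

**Proof of Theorem 3.** Let $\mathcal C(G)=\mathbb E_aA_a^\top GA_a+p^\top p$. After minimizing over the predictor and head and dividing by $\lambda$, the two objectives are
$$\operatorname{tr}\big(\mathcal C(G)G_\lambda^{-1}\big)+\operatorname{tr}\big(G(I+N/\lambda)\big)\qquad\text{and}\qquad\operatorname{tr}\big(\mathcal C(\bar G)G_\lambda^{-1}\big)+\operatorname{tr}G,$$
where $\bar G=\bar E^\top\bar E$. Since $d\ge|\mathcal O|$, every $G\succeq0$ is feasible. So the gradient in $G$ is positive semidefinite at a minimizer. For the first objective, this and (2) give
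$$G_\lambda^{-1}\mathcal C(G)G_\lambda^{-1}\preceq\mathbb E_aA_aG_\lambda^{-1}A_a^\top+I+N/\lambda\preceq(1+1/\lambda)I.$$
For the second, $G_\lambda^{-1}\mathcal C(\bar G)G_\lambda^{-1}\preceq I$. In both cases,
$$G_\lambda^2\succeq\beta\,\mathcal C(\bar G). \tag{14}$$
Here $\beta=\lambda/(1+\lambda)$ and $\bar G=G$ in part 1, while $\beta=1$ in part 2.

We use the following fact. If $y^\top y\preceq c^2G_\lambda^2$, then $\|yG_\lambda^{-1}\|\le c$. Hence $v=yG_\lambda^{-1}E^\top$ satisfies
$$\|v\|^2\le yG_\lambda^{-1}y^\top\le c\|y\|,\qquad\|vE-y\|=\lambda\|yG_\lambda^{-1}\|\le\lambda c. \tag{15}$$

In part 1, let $E_0=\dots=E_k=E$. In part 2, let these be the outputs of the last $k+1$ stages. Put $g_j=f_j/\|f_j\|$ and
$$\delta_j=\frac{b^2\lambda}{2\beta}\sum_{i=0}^j\nu^{j-i}\beta^{2^{-i-1}}.$$
Assume for now that $\delta_k\le1$. We construct $v_j$ with
$$\|v_j\|^2\le b^2\beta^{-1+2^{-j-1}},\qquad\|v_jE_j-g_j\|\le\delta_j. \tag{16}$$

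**Base.** Apply (15) with $y=p$ and $c=\beta^{-1/2}$.

**Inductive step.** Take $y=v_{j-1}E_{j-1}A_{a_j}/\|g_{j-1}A_{a_j}\|$. Then $\|y-g_j\|\le\nu\delta_{j-1}\le1$, so $\|y\|\le2$. Also
$$y^\top y\preceq J\alpha^{-2}\|v_{j-1}\|^2\,\mathcal C(E_{j-1}^\top E_{j-1}).$$
By (14), we may apply (15) to $E_j$ with $c=\frac12b^2\beta^{-1+2^{-j-1}}$. Since $\nu\delta_{j-1}+\lambda c=\delta_j$, this proves (16).

It follows that
$$\mathcal R(g)\le\delta_k+b^2\lambda\beta^{-1+2^{-k-1}}.$$
This also holds when $\delta_k>1$, because $\mathcal R(g)\le1$. Setting $\beta=1$ gives part 2.

For part 1, put $\eta=\lambda^{2^{-k-1}}$. We may assume $4b^2\eta\le1$. Then $\nu\eta\le1/2$, since $\nu\le b/2$. We have $\lambda/\beta\le2$ and $\beta^{2^{-i-1}}\le\eta^{2^{k-i}}\le\eta^{k-i+1}$. Thus $\delta_k\le2b^2\eta$ and $\mathcal R(g)\le4b^2\eta$. ∎

**Proof of Corollary 1.** A minimizer is a constant trajectory with $M=D/\lambda$. Since $2\tau\le1/\lambda$, inequality (5) holds with $r=1$. For large $t$, we also have $e^{-2\lambda t}\|E\|^2\le1$. These are the only properties of the initialization used for the first claim of Lemma 2. Letting $t\to\infty$ in that claim gives $\|E\Pi_k\|^2=O(\lambda^{1-2^{-k-1}})$.

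Conversely, for small $\lambda$, (16) gives
$$0<\|g\Pi_k\|\le\delta_k+\|v_k\|\,\|E\Pi_k\|.$$
Here $\delta_k\to0$ and $\|v_k\|^2=O(\lambda^{-1+2^{-k-1}})$, which proves the lower bound. ∎

## C Predictions in Two Environments

### C.1 The conveyor belt

We use the following trace inequality [14]. For real symmetric matrices $X,Y$ with eigenvalues listed in decreasing order, $\operatorname{tr}(XY)\le\sum_i\lambda_i(X)\lambda_i(Y)$. Equality holds exactly when one orthonormal basis diagonalizes both matrices in that order.

**Proof of Theorem 4.** Put $\rho=1-s$. Let $x_n$ be the incoming sign, and regard all features as centered functions of $(x_0,\dots,x_n)$. For a centered function $g$ on $\mathcal O$, define $gS=g(x_1,\dots,x_n)$. The map $S$ is an isometry whose range is orthogonal to $p=x_0$. The dynamics loss equals $\|TE-\rho ES\|^2+\sigma\|E\|^2$.

**Reduction to eigenvalues.** Let $U=E^\top E/\lambda$, extended by zero to the larger space. Let $u_0\ge u_1\ge\cdots$ be its eigenvalues. By (13), the objective after minimizing over $T,P$ and dividing by $\lambda$ is
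$$\operatorname{tr}\big(C(I+U)^{-1}\big)+(\sigma+\lambda)\operatorname{tr}U,\qquad C=p^\top p/\lambda+\rho^2S^\top US. \tag{17}$$
The choice $U=\lambda^{-1/2}p^\top p$ has value at most $3\lambda^{-1/2}$. So a minimizer has $u_0\le3/(\sigma\sqrt\lambda)<1/\lambda$.

At a minimizer, the ordered eigenvalues of $C$ are therefore $1/\lambda,\rho^2u_0,\rho^2u_1,\dots$. Apply the trace inequality to $C$ and $-(I+U)^{-1}$. It bounds (17) below by
$$\Phi(u)=\frac1{\lambda(1+u_0)}+\sum_{i\ge0}\Big(\frac{\rho^2u_i}{1+u_{i+1}}+(\sigma+\lambda)u_i\Big).$$

**Minimizers of $\Phi$.** Minimize $\Phi$ over all nonnegative sequences with $u_i=0$ for $i\ge d$. A minimizer exists by coercivity. With the convention $\rho^2u_{-1}=1/\lambda$, each positive coordinate of a minimizer satisfies
$$\rho^2u_{i-1}=(1+u_i)^2\Big(\sigma+\lambda+\frac{\rho^2}{1+u_{i+1}}\Big). \tag{18}$$
Thus the support is an initial segment $\{0,\dots,K-1\}$. Put $y_i=1+u_i$, so that $y_K=1$. For $1\le i<K$, equation (18) gives
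$$\frac{y_{i-1}}{y_i}\ge\frac1{y_i}+\frac{y_i}{y_{i+1}},\qquad \sigma y_{i-1}\ge(\sigma y_i)^2.$$
Backward induction on the first inequality shows that $y_{i-1}\ge2y_i$. In particular, the positive $u_i$ are strictly decreasing.

Let $j=\lceil\log_2(2/\sigma)\rceil$. If $K\le j$, then $K\le K^\star$. Otherwise $\sigma y_{K-1-j}\ge2$, and repeated squaring gives
$$2^{2^{K-j}}\le(\sigma y_0)^2\le1/\lambda.$$
The last inequality follows from (18) at $i=0$. So $K\le K^\star$ in this case too.

**Equality.** Since $K\le\min\{n,d\}$, the encoder with rows $\sqrt{\lambda u_i}\,x_i$ is feasible, and it attains $\min\Phi$. Hence every minimizer of (17) has an eigenvalue sequence that minimizes $\Phi$, and it attains equality in the trace inequality.

Let $w_0,w_1,\dots$ be the resulting common ordered eigenbasis of $C$ and $U$. The positive eigenvalues of $C$ are simple, with eigenvectors $p,w_0S,\dots,w_{K-1}S$ in that order. So $w_0=\pm x_0$ and $w_{i+1}=\pm w_iS$ for $i<K$. By induction $w_i=\pm x_i$, which gives the stated form of $E$. ∎

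### C.2 Counting with deep predictors

**Proof of Theorem 5.** Constants $C$ depend only on $q$ and $s$. Write $i+a$ for the clipped result of action $a=\pm1$, and put
$$R_{i,a}=T(z_i,a)-(1-s)z_{i+a}-sz_i.$$
Let $\mathcal W$ be the sum of squared weights. The objective multiplied by $n+1$ is
$$\mathcal J=\sum_{i=0}^n\Big(\mathbb E_a\|R_{i,a}\|^2+(P(z_i)-\mathbf 1_{i=0})^2\Big)+s(1-s)\sum_{i<n}\|z_{i+1}-z_i\|^2+\ell\,\mathcal W.$$
No modification of the model can lower $\mathcal J$ by more than $\ell$. The zero model has $\mathcal J=1$, so all residuals and gaps are bounded by $C$. Define
$$u_k=\ell^{-1}\sum_{i\ge k}\|z_{i+1}-z_i\|^2.$$

**Patches.** Let $\mathcal I$ be an interval of counts, $a$ an action, and $c$ a vector with $\|c\|\le C$. We claim that $c$ can be added to the predictor's output on $\mathcal I\times\{a\}$, with all other old outputs unchanged, at an extra cost of at most
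$$C\ell\Big(1+(\|c\|^2/\ell)^{1/(q+1)}\Big). \tag{19}$$

Assume $c\ne0$. Set $w^2=(\|c\|^2/\ell)^{1/(q+1)}$ and $\eta=w\sqrt\ell$. Then $w^q\eta=\|c\|$ and $\eta\le C$. Add a latent coordinate $z^{\rm new}_i=\eta\mathbf 1_{i\in\mathcal I}$, which the old networks ignore. Predict this coordinate by copying it along a new path of $q$ unit weights. The penalty and the prediction error together cost at most $q\ell+2\eta^2$.

Add a second path. On input action $a'$, its first neuron computes
$$\operatorname{ReLU}\big(w(z^{\rm new}-\eta\mathbf 1_{a'\ne a})\big).$$
Its intermediate weights equal $w$, and its output vector is $wc/\|c\|$. This path makes the required change at a penalty of $\ell(q+\eta^2)w^2$, which proves (19). The same construction without the action input patches the head. Costs of separate patches add.

**Residuals.** A patch on one count can remove any single residual $R$ of the predictor or head, saving at least $\|R\|^2/2$. Near-optimality and (19) give
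$$\|R\|^2/\ell\le C\big(1+(\|R\|^2/\ell)^{1/(q+1)}\big).$$
Hence every residual satisfies $\|R\|^2\le C\ell$.

**Base.** Comparing with the zero model whose head is patched at count $0$ gives $\mathcal J\le C\ell^{q/(q+1)}$. Therefore both $u_0$ and $\mathcal W$ are at most $C\ell^{-1/(q+1)}$.

**Inductive step.** Let $k+2\le n$. Move every $z_i$ with $i>k+1$ to $z_{k+1}$. This lowers the noise term by $s(1-s)\ell u_{k+1}$. The only residuals that can change now take the following values, written in terms of the old model:

- for increments at counts $i\ge k+1$, the value $R_{k+1,+1}+(1-s)(z_{k+2}-z_{k+1})$;
- for decrements at counts $i\ge k+2$, the value $R_{k+1,-1}+(1-s)(z_k-z_{k+1})$;
- for the head at counts $i\ge k+2$, the value $P(z_{k+1})$.

Each value has norm at most $C$ and squared norm at most $C\ell(1+u_k)$. Three patches remove them all. Near-optimality now gives
$$1+u_{k+1}\le C(1+u_k)^{1/(q+1)}.$$
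Iterating from the base case yields $u_k\le C^2\ell^{-(q+1)^{-k-1}}$, which is the first claim.

**The first gap.** For small $\ell$, the residual bound gives $|P(z_0)-P(z_1)|\ge1/2$. The head's Lipschitz constant is at most $\mathcal W^{q/2}$. Hence
$$\|z_1-z_0\|^2\ge\frac1{4\mathcal W^q}\ge\frac{\ell^{q/(q+1)}}C.\qquad∎$$
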